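# An Entropy Threshold for Estimating the Generalization Error under Covariate Shift with Unknown Training Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the training and test input densities are known, importance weighting estimates differences of the generalization error at the rate $n^{-1/2}$, however rough the target function is. In practice, the training density is only known to lie in some class. We ask what this class must satisfy, assuming the squared loss, a known test density, and a density ratio bounded above and below. Our main result is a lower bound that holds for *every* class. For targets in the unit ball of $L^2$, the minimax error from $n$ outputs and $N\ge n$ inputs is at least a constant times the minimax error of estimating the training density from $CnN$ inputs. For bounded targets, $N=n$, and any class whose $L^1$ and $L^2$ entropies are both of order $\varepsilon^{-\gamma}$, we show that the rate $n^{-1/2}$ is attainable if $\gamma<2$ and unattainable if $\gamma>2$. In the latter case the minimax rate lies between $n^{-2/(2+\gamma)}$ and $n^{-1/\gamma}$, and both ends occur. Finally, for each $\gamma$ we give a class on which, with noisy outputs, weights computed from the inputs alone cannot beat the rate $N^{-1/(2+\gamma)}$.

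**Keywords**

generalization error, covariate shift, model comparison, importance estimation, metric entropy, minimax lower bound

AMS subject classification: Primary: 62C20; Secondary: 62G05

## 1 Introduction

Estimators of the generalization error usually rely on the training and test inputs having one distribution. Under *covariate shift* [18] the two distributions differ, and the standard remedy is to weight each example by the *importance*, the ratio of the test density to the training density. Sugiyama and Müller [19] used this weight to build an estimator whose bias is of order $n^{-1/2}$ with no smoothness condition on the target function. They also stressed that model selection needs only *differences* of the generalization error.

Their guarantee requires the training density. If an estimate is substituted, their bound on the extra error is of first order in the error of that estimate [19, Lemma 6], and nonparametric density estimates converge more slowly than $n^{-1/2}$. A recent extension of their criterion likewise assumes that the estimated weights are sufficiently accurate [24]. Some knowledge is indispensable: if both the target and the shift are unrestricted, no estimator is uniformly consistent [3, 15]. The question is how much knowledge is needed.

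Two lines of work, mostly on the closely related problem of missing outcomes, give partial answers. The first treats particular classes. Thresholds for the rate $n^{-1/2}$ are known for Hölder classes [17] and for approximately sparse models [5], and each lower bound rests on a construction made for that class. The second assumes only that the unknown functions lie in balls around given pilot estimates [1, 10]. This describes methods that ignore the structure of the class, but it does not limit methods that use it.

For estimating the density itself, a general answer has long been available: the minimax rate is governed by the metric entropy of the class [4, 12, 23]. A difference of generalization errors is a single number, so the packing argument behind that theory does not apply directly.

In this paper, we show that entropy gives a lower bound here too, for every class of densities whose ratios to the test density are bounded above and below. We complement it with an estimator, and the two bounds leave the rate $n^{-1/2}$ at the same entropy exponent, $\gamma=2$ (see Table 1). This is the exponent that separates Donsker from non-Donsker behavior in empirical process theory [6]. Conditions of this type are familiar as sufficient conditions for particular estimators. To our knowledge, their necessity for all estimators and general classes is new.

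**Table 1:** Minimax error for bounded targets, no extra inputs, and classes whose $L^1$ and $L^2$ entropies are of order $\varepsilon^{-\gamma}$. Each entry is attained by some class.

| | $\gamma<2$ | $\gamma=2$ | $\gamma>2$ |
|---|---|---|---|
| Lower bound for every class | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-2/(2+\gamma)}$ |
| Upper bound for every class | $n^{-1/2}$ | $n^{-1/2}\log n$ | $n^{-1/\gamma}$ |

Section 2 sets up the problem. Section 3 presents the lower bound, the estimator, and the threshold. Section 4 gives the classes that attain the bounds, and Section 5 concludes. All proofs are in the Appendix.

## 2 Problem Formulation

This section defines the data, the prior knowledge, and the measure of accuracy.

Let $Q$ be the test input distribution, with a known density $p_t$ on a domain in $\mathbb R^d$. We write $\|\cdot\|_r$ for the norm of $L^r(Q)$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(Q)$. The training density is $p_x=v\,p_t$, so the importance is $1/v$. All that is known about $v$ is that it belongs to a nonempty class $\mathcal V$ whose members satisfy

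$$\int v\,dQ=1,\qquad 1/B\le v\le B. \tag{1}$$

No convexity, smoothness, or parametrization of $\mathcal V$ is assumed.

We observe $N=n+m$ independent inputs $x_1,\dots,x_N$ from $p_x$, where $n\ge2$ and $m\ge0$. The first $n$ come with outputs

$$y_i=f(x_i)+e_i .$$

The noise variables are i.i.d., independent of the inputs, and have mean zero and variance $\sigma^2\ge0$. The target $f$ lies in one of the classes

$$\mathcal F_\infty=\{f:|f|\le1\}\ \subset\ \mathcal F_2=\{f:\|f\|\le1\}.$$

Learning takes place in a fixed linear model $\mathcal S$ with a bounded orthonormal basis $\varphi_1\equiv1,\varphi_2,\dots,\varphi_p$ in $L^2(Q)$. The generalization error of $g\in\mathcal S$ is $J(g)=\|g-f\|^2$. A generalization error estimator is a continuous function $\widehat J$ on $\mathcal S$ computed from the data. Its error in model comparison is

$$\operatorname{err}(\widehat J)=\sup_{g\ne g'}\frac{|\widehat J(g)-\widehat J(g')-J(g)+J(g')|}{\|g-g'\|}.$$

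The supremum covers functions in $\mathcal S$ learned from the same data by any method, linear or not. We study

$$R_r(n,m)=\inf_{\widehat J}\ \sup_{v\in\mathcal V,\,f\in\mathcal F_r}\big(\mathbb E\operatorname{err}(\widehat J)^2\big)^{1/2},\qquad r\in\{2,\infty\}.$$

The problem reduces to estimating

$$\theta=\int f\,dQ=\tfrac14\{J(-1)-J(1)\}.$$

Indeed, any $\widehat J$ gives an estimator of $\theta$ with error at most $\operatorname{err}(\widehat J)/2$. All our lower bounds are proved for $\theta$, so they already hold for comparing two constant functions.

Conversely, let $\widetilde\alpha_i$ estimate $\alpha_i^*=\langle f,\varphi_i\rangle$, and put

$$\widehat J(g)=\|g\|^2-2\sum_{i=1}^p\widetilde\alpha_i\langle g,\varphi_i\rangle. \tag{2}$$

Then $\operatorname{err}(\widehat J)$ is twice the Euclidean norm of $\widetilde\alpha-\alpha^*$. Our estimators of $\theta$ need only $|\mathbb E[y|x]|\le1$ and $\mathbb E[y^2|x]\le1+\sigma^2$. Applying them to the outputs $\varphi_i(x)y/\sup|\varphi_i|$ and rescaling therefore gives each $\widetilde\alpha_i$.

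We use two measures of the size of $\mathcal V$. The first is the minimax error of density estimation from $k$ inputs:

$$\delta(k)=\inf_{\widehat v}\sup_{v\in\mathcal V}\big(\mathbb E\|\widehat v-v\|^2\big)^{1/2}.$$

The second is the entropy $H_r(\varepsilon)$. It is the logarithm of the largest size of an *$\varepsilon$-separated* subset of $\mathcal V$, that is, a subset with all pairwise $L^r(Q)$ distances greater than $\varepsilon$. We say that $\mathcal V$ has *exponent* $\gamma>0$ if there are $a,a'>0$ such that, for all small $\varepsilon$,

$$a\varepsilon^{-\gamma}\le H_1(\varepsilon)\le H_2(\varepsilon)\le a'\varepsilon^{-\gamma}. \tag{3}$$

For example, with $Q$ uniform on a cube, the usual Hölder classes of smoothness $\beta$ have exponent $d/\beta$. We assume (3) only where we say so. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide constants that do not depend on $n$ or $m$.

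## 3 Limits of Generalization Error Estimation

In this section, we derive the lower bounds, construct an estimator, and relate both to earlier results.

### 3.1 Derivation of the Lower Bound

By (1), every training distribution contains a fixed fraction of $Q$. Since $f$ may be arbitrarily rough, we can make the outputs informative only on that fraction. The data then consist of two samples. The first has outputs that follow a pattern $h$ of our choice, and the second consists of inputs that depend on $v$. The value of $\theta$ is proportional to $\langle h,1/v\rangle$. Thus an accurate estimator must detect whether the pattern in the first sample is aligned with the density of the second.

We need a prior on $\mathcal V$ under which this alignment cannot be detected. A general class has no structure from which to build one. We instead start from the uniform prior on a packing of radius $\rho$ and condition on auxiliary copies of the first sample.

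The second sample carries information $O(N\rho^2)$ about the packing. Hence, after some number $O(N\rho^2)$ of copies, it is almost independent of the next copy. These copies reveal information $O(nN\rho^2)$ in total. If the packing has larger entropy than this, the posterior remains spread out and serves as the required prior.

**Lemma 1** *There are $c_0,C_0>0$, depending only on $B$, with the following property. Let $r\in\{2,\infty\}$, $M\ge2$, and $\rho,s>0$. Suppose that $v_0,\dots,v_M\in\mathcal V$ and bounded functions $h_1,\dots,h_M\in\mathcal F_r$ satisfy*

$$\|v_j-v_0\|\le\rho,\qquad \langle h_j-h_k,\ 1/v_j-1/v_k\rangle\ge s\qquad(1\le j\ne k\le M).$$

*If $\log M\ge C_0nN\rho^2$, then $R_r(n,m)\ge c_0s$.*

The lemma has only pairwise hypotheses. It needs no hypercube, orthogonality, or symmetry inside $\mathcal V$, and it holds even without noise.

### 3.2 Necessity of Density Estimation

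Lemma 1 leads to our main result.

**Theorem 2** *There are $c>0$ and an integer $C$, depending only on $B$, such that for every class $\mathcal V$ satisfying (1) and all $n,m$,*

$$R_2(n,m)\ge c\,\delta(CnN),\qquad R_\infty(n,m)\ge c\,\delta(CnN)^2. \tag{4}$$

*Moreover, if $R_2(n,0)=O(n^{-1/2})$, then $H_2(\varepsilon)=O(\varepsilon^{-2})$.*

Thus no method can avoid the difficulty of density estimation altogether. If models can be compared to accuracy $\varepsilon$ from $n$ examples uniformly over $\mathcal F_2$, then the training density can be learned to accuracy $O(\varepsilon)$ from $O(n^2)$ inputs.

For bounded targets, the next bound avoids the square in (4) when the two entropies are comparable.

**Theorem 3** *Let $\mathcal V$ satisfy (1), let $0<\varepsilon\le\rho$, and suppose that $H_2(\rho)<\infty$ and*

$$H_1(\varepsilon)\ge H_2(\rho)+C_0nN\rho^2.$$

*Then $R_\infty(n,m)\ge c_0\varepsilon^3/(4B^2\rho^2)$.*

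### 3.3 An Estimator

We now construct an estimator of $\theta$ for bounded targets.

Fix $L\ge0$, put $\varepsilon_l=B2^{-l}$, and suppose $H_2(\varepsilon_L)<\infty$. Choose nested sets $\mathcal N_0\subset\dots\subset\mathcal N_L$, where $\mathcal N_l$ is a maximal $\varepsilon_l$-separated subset of $\mathcal V$ in $L^2(Q)$. The set $\mathcal N_0$ has a single element $u_0$. Each $u\in\mathcal N_l\setminus\mathcal N_{l-1}$ has a parent $\pi(u)\in\mathcal N_{l-1}$ within distance $\varepsilon_{l-1}$.

Define $T(u)=\mathbb E[y/u(x)]$, so that $\theta=T(v)$. Steps 1–3 use the first $n_1=\lfloor n/2\rfloor$ examples.

1. Estimate $T(u_0)$ and each increment $T(u)-T(\pi(u))$ by a median of block means. At level $l$, use $k_l=\lceil H_2(\varepsilon_l)\rceil+4$ blocks of size $\lfloor n_1/k_l\rfloor$; if $k_l>n_1$, use the estimate zero. Summing along chains of parents gives $\widehat T(u)$ for all $u\in\mathcal N_L$.

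2. Let $l_*$ be the largest $l\le L$ with $1+H_2(\varepsilon_l)\le n\varepsilon_l^2$. Let $\widehat v$ minimize $\|u\|^2-\frac2{n_1}\sum_{i\le n_1}u(x_i)$ over $\mathcal N_{l_*}$.

3. Put $G(u,g)=\int(1-u/\widehat v)g\,dQ$. Choose $\widehat g\in\mathcal F_\infty$ that minimizes, to within $1/n$, the convex function
$$\Psi(g)=\max_{u\in\mathcal N_L}\Big\{\big|\widehat T(u)-\widehat T(\widehat v)-G(u,g)\big|-2B^2\|u-\widehat v\|^2\Big\}.$$
The choice can be made measurably from a countable $L^1$-dense subset of $\mathcal F_\infty$.

4. Output
$$\widehat\theta=\int\widehat g\,dQ+\frac1{n-n_1}\sum_{i=n_1+1}^n\frac{y_i-\widehat g(x_i)}{\widehat v(x_i)}. \tag{5}$$

The function $\widehat g$ need not be close to $f$. It only has to reproduce the bias that $f$ would cause under each candidate density.

**Theorem 4** *Let $\mathcal V$ satisfy (1). For all $v\in\mathcal V$ and $f\in\mathcal F_\infty$, the estimator (2) built from (5) satisfies*

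$$\big(\mathbb E\operatorname{err}(\widehat J)^2\big)^{1/2}\le C'\Big\{\varepsilon_L+n^{-1/2}\sum_{l=0}^L\varepsilon_l\sqrt{1+H_2(\varepsilon_l)}\Big\}, \tag{6}$$

*where $C'$ depends only on $B$, $\sigma$, and the basis of $\mathcal S$.*

Only the plain $L^2$ entropy appears, so this bound can be compared directly with Theorem 3.

### 3.4 The Threshold

Combining the bounds gives the following.

**Corollary 5** *Let $\mathcal V$ satisfy (1).*

*(a) If $H_2(\varepsilon)<\infty$ for every $\varepsilon>0$, then $R_\infty(n,0)\to0$. Otherwise $\inf_{n,m}R_\infty(n,m)>0$.*

*(b) If $\mathcal V$ has exponent $\gamma$, then*

$$n^{-1/2}+(nN)^{-1/(2+\gamma)}\ \lesssim\ R_\infty(n,m)\ \lesssim\ \begin{cases}n^{-1/2},&\gamma<2,\\ n^{-1/2}\log n,&\gamma=2,\\ n^{-1/\gamma},&\gamma>2.\end{cases} \tag{7}$$

For $\gamma<2$, knowing the class gives the same rate as knowing the density. For $\gamma>2$, no estimator attains $n^{-1/2}$ unless $N\gtrsim n^{\gamma/2}$.

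### 3.5 Relation to Other Results

Robins et al. [17] proved a lower bound for the mean of a missing outcome over Hölder classes. As the smoothness of their regression function tends to zero, their exponent tends to $2/(2+\gamma)$ with $\gamma=d/\beta$, where $\beta$ is the smoothness of the observation probability. Our bound shows that this exponent follows from entropy alone. It also holds in the missing-outcome model (see the Remark in Appendix A).

The threshold of [5] occurs when $k$-term approximations have error about $k^{-1/2}$. Up to logarithms, this again corresponds to $\gamma=2$, although the model there is different.

The conditioning step in Lemma 1 adapts the correlation-reduction argument of [13, 14]. Randomly drawn rough targets go back at least to [15], and the passage from local entropy to $\delta$ is that of [4, 12]. What is new is the splitting of the data into two samples and its combination with conditioning and Fano's inequality.

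The estimator draws more heavily on known ideas. Formula (5) is augmented importance weighting [16]. The benefit of estimated weights for smooth classes was shown in [7]. Step 3 is related to balancing [8] and to multicalibration [11]. It is closest to Wang and Shah [22], who attain $n^{-1/2}$ for sparse logistic weights without a model for the regression function. Chaining of robust mean estimators appears in [2].

## 4 Extremal Examples

This section shows that (7) cannot be improved in terms of $\gamma$. Since $Q$ has a density, there is a function $z(x)$ that is uniform on $[0,1]$ under $Q$. Both classes below satisfy (1) with $B=2$.

### 4.1 Shifts on Known Cells

For $k\ge1$, divide the range of $z$ into $2^{\lceil k\gamma\rceil}$ equal intervals, and call their preimages the cells of level $k$. Let $\mathcal V_1$ consist of all functions $1+2^{-k}\omega$, where $k\ge1$ and $\omega$ takes the values $\pm1$, is constant on the cells of level $k$, and has mean zero.

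**Theorem 6** *The class $\mathcal V_1$ has exponent $\gamma$, and for this class*

$$R_\infty(n,m)\asymp n^{-1/2}+(nN)^{-1/(2+\gamma)}.$$

In particular, the effective sample size $nN$ in our lower bounds is of the right order.

### 4.2 Shifts along Hidden Features

Using distinct binary digits of $z$, choose functions $\omega_{k,j}$ that are independent uniform signs under $Q$. Let $M_k=\lceil\exp(2^{k\gamma})\rceil$. Let $\mathcal V_2$ consist of all functions

$$1+\sum_{k\in\mathcal K}2^{-k}\omega_{k,j_k},$$

where $\mathcal K\subset\{2,3,\dots\}$ is finite and $1\le j_k\le M_k$.

**Theorem 7** *The class $\mathcal V_2$ has exponent $\gamma$, and the following hold for it.*

*(a) $R_\infty(n,0)$ has the order of the upper bound in (7).*

*(b) Let $\sigma>0$, and let $\widehat\theta=a_0+\sum_{i=1}^na_iy_i$, where the coefficients are arbitrary measurable functions of $x_1,\dots,x_N$. The worst-case root mean squared error of $\widehat\theta$ over $\mathcal V_2\times\mathcal F_\infty$ is at least $cN^{-1/(2+\gamma)}$, where $c>0$ depends only on $\gamma$ and $\sigma$.*

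Part (b) covers the weighted least-squares estimate of $\alpha^*$ used in [19], with any density estimate computed from the inputs. It also covers weights obtained by mean matching [9] or direct importance estimation [20]. When $\gamma<2$ and $m=0$, all of these are polynomially slower on $\mathcal V_2$ than (5), which uses the outputs to decide which features of the shift to correct.

## 5 Conclusions and Discussion

We studied generalization error estimation when the target is not smooth and the training density is known only up to a class. For density ratios bounded above and below, the error is limited by that of density estimation from $O(nN)$ inputs, in the sense of (4). For bounded targets, no extra inputs, and classes with an entropy exponent, the rate $n^{-1/2}$ is always attainable below $\gamma=2$ and never attainable above it. At $\gamma=2$, Theorems 6 and 7 show that both outcomes occur.

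The results have several limits. They concern uniform accuracy and do not exclude faster convergence at an individual pair $(v,f)$. For classes whose $L^1$ and $L^2$ entropies have different orders, Theorems 2–4 apply but need not give the same threshold. The estimator (5) is not computationally efficient in general, and we do not claim for it the exact unbiasedness in realizable cases obtained in [19]. Recovering that property, and finding the feature of a class that fixes its rate within (7), are natural next steps.

## A Proof of Lemma 1

We use the inequalities of Pinsker and Fano, the bound $\mathrm{KL}\le\chi^2$, and the Varshamov–Gilbert bound in their standard forms [21].

We first show that rough targets can imitate random ones. A *random-label model* has inputs drawn according to some $v\in\mathcal V$ and outputs $y_i=\xi_i+e_i$, where the $\xi_i$ are drawn independently from a kernel $\kappa(x_i,\cdot)$. Its parameter is $\theta_\kappa=\int\mathbb E[\xi|x]\,dQ$. We call the model *admissible* if $|\xi|\le1$. For $r=2$, we also call it admissible if $\int\mathbb E[\xi^2|x]\,dQ<1$ and $\int\mathbb E[\xi^4|x]\,dQ<\infty$.

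**Lemma 8** *Suppose that $\widehat\theta$ has root mean squared error at most $R$ on $\mathcal V\times\mathcal F_r$. Then in every admissible model, $\Pr(|\widehat\theta-\theta_\kappa|>t)\le R^2/t^2$ for all $t>0$.*

*Proof.* Divide the domain into $q$ cells of $Q$-measure $1/q$, and attach independent uniform variables to the cells. Let $f(x)$ be the quantile function of $\kappa(x,\cdot)$ evaluated at the variable attached to the cell of $x$.

If $x_1,\dots,x_n$ lie in distinct cells, the values $f(x_i)$ have the same conditional joint law as the $\xi_i$. The two laws of the data therefore differ by at most $n^2B/q$ in total variation.

For $i=1,2$, the variable $\int f^i\,dQ$ has mean $\int\mathbb E[\xi^i|x]\,dQ$. By independence across cells and the Cauchy–Schwarz inequality, its variance is at most $q^{-1}\int\mathbb E[\xi^{2i}|x]\,dQ$. Hence, as $q\to\infty$, we have $\Pr(f\in\mathcal F_r)\to1$ and $\int f\,dQ\to\theta_\kappa$ in probability.

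Applying Chebyshev's inequality conditionally on $f$ now gives $\Pr(|\widehat\theta-\theta_\kappa|>t+\eta)\le R^2/t^2$ in the random-label model, for every $\eta>0$. Let $\eta\downarrow0$. (Q.E.D.)

Suppose that two mixtures of admissible models are within total variation $1/2$, with $\theta_\kappa\ge t$ throughout one and $\theta_\kappa\le-t$ throughout the other. Then the error exceeds $t/2$ with probability at least $1/4$ in some model, and Lemma 8 gives

$$R\ge t/4. \tag{8}$$

For example, fix $v$ and let $\xi=\pm1$ have constant mean $1/(4\sqrt n)$ or $-1/(4\sqrt n)$. The divergence between the two laws of the data is at most $3/16$, so

$$R\ge1/(16\sqrt n). \tag{9}$$

We now prove Lemma 1. Let $\widehat\theta$ have root mean squared error at most $R$ on $\mathcal V\times\mathcal F_r$. By (9), we may assume $s\ge n^{-1/2}$. The hypotheses give $s\le4B^2\rho$, so

$$nN\rho^2\ge n/(16B^4). \tag{10}$$

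*Step 1: splitting the data.* Put $b=1/(2B)$, and let $P_j'$ be the distribution with $Q$-density $(v_j-b)/(1-b)$. Let $\kappa_k(x,\cdot)$ be the law on $\{-1,1\}$ with mean $h_k(x)/2$ if $r=\infty$. If $r=2$, let it be the normal law with mean $h_k(x)/2$ and variance $1/4$.

Define the model $\mathcal M_{jk}$ by generating each pair $(x,\xi)$ as follows.

- With probability $b$, draw $x$ from $Q$ and $\xi$ from $\kappa_k(x,\cdot)$.
- With probability $1-b$, draw $x$ from $P_j'$ and set $\xi=0$.

The input has $Q$-density $v_j$. Given $x$, the first case has probability $b/v_j(x)\le1/2$. The model is admissible: for $r=2$ we have $\int\mathbb E[\xi^2|x]\,dQ\le1/4$, and the fourth moment is finite because $h_k$ is bounded. Its parameter is

$$\theta_{jk}=\tfrac b2\langle h_k,1/v_j\rangle\in[-\tfrac14,\tfrac14].$$

With $t=bs/2$, the hypothesis becomes

$$\theta_{jj}+\theta_{kk}-\theta_{jk}-\theta_{kj}\ge t\qquad(j\ne k). \tag{11}$$

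Let an *$A$-sample of index $k$* consist of $n$ independent pairs of the first kind. Let a *$Z$-sample of index $j$* consist of $N$ independent draws from $P_j'$. By tossing coins and adding noise, we can generate the entire data of $\mathcal M_{jk}$ from two such independent samples, without knowing $j$ or $k$. We may therefore regard $\widehat\theta$ as a randomized function of $(Z,A)$.

*Step 2: fixing the diagonal.* Put $K=\lceil512BN\rho^2\rceil$. By the pigeonhole principle, there are a number $\theta_0$ and an index set $\Omega$ with $|\Omega|\ge M/(1+2/t)$ such that $\theta_{jj}\in[\theta_0,\theta_0+t/4]$ for all $j\in\Omega$. By (11),

$$\min(\theta_{jk},\theta_{kj})\le\theta_0-t/4\qquad(j\ne k\text{ in }\Omega). \tag{12}$$

We have $2/t\le8B\sqrt n$ and $K-1\le512BN\rho^2$. In view of (10), a sufficiently large $C_0=C_0(B)$ ensures that

$$\log|\Omega|\ge2\{(K-1)n+1\}\log2. \tag{13}$$

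*Step 3: conditioning.* Let $U$ be uniform on $\Omega$. Given $U$, draw a $Z$-sample $Z$ and $A$-samples $A_1,\dots,A_K$, independently and all of index $U$. Since

$$\chi^2(P_j',P_0')=\int\frac{(v_j-v_0)^2}{(1-b)(v_0-b)}\,dQ\le4B\rho^2,$$

the chain rule and data processing for mutual information give

$$\sum_{l=1}^K I(Z;A_l\mid A_1,\dots,A_{l-1})\le I(Z;U)\le4BN\rho^2.$$

Hence there is an $l\le K$ for which $W=(A_1,\dots,A_{l-1})$ satisfies $I(Z;A_l\mid W)\le1/128$.

Draw $U'$ from the conditional law of $U$ given $W$, independently of everything else given $W$. Then draw a new $A$-sample $A'$ of index $U'$. Given $W$, the samples $Z$ and $A'$ are independent, and $A'$ has the same law as $A_l$. The divergence of the law of $(W,Z,A_l)$ from that of $(W,Z,A')$ is therefore $I(Z;A_l\mid W)$. By Pinsker's inequality, the laws of $(Z,A_l)$ and $(Z,A')$ are within total variation $1/16$.

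*Step 4: separation.* Each pair in an $A$-sample has divergence at most $\log2$ from the law obtained with $h=0$. Thus $I(U;W)\le(K-1)n\log2$. Fano's inequality and (13) give

$$\Pr(U'=U)\le\frac{I(U;W)+\log2}{\log|\Omega|}\le\frac12.$$

The pair $(U,U')$ is exchangeable, so (12) yields $\Pr(\theta_{UU'}\le\theta_0-t/4)\ge1/4$.

Given $U=j$, the pair $(Z,A_l)$ generates $\mathcal M_{jj}$. Given $(U,U')=(j,k)$, the pair $(Z,A')$ generates $\mathcal M_{jk}$. By Lemma 8, in each of these models the error exceeds $t/10$ with probability at most $\zeta=100R^2/t^2$.

The event $\{\widehat\theta<\theta_0-t/8\}$ therefore has probability at most $\zeta$ under $(Z,A_l)$ and at least $(1-\zeta)/4$ under $(Z,A')$. Consequently $(1-\zeta)/4\le\zeta+1/16$, which means $\zeta\ge3/20$. Thus $R\ge t/26=s/(104B)$. (Q.E.D.)

**Remark:** Consider instead the missing-outcome model. Here $N=n$ inputs are drawn from $Q$, the output at $x$ is revealed with probability $v(x)$, and $\mathcal V$ is any class of functions with values in $[1/B,1-1/B]$.

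In Step 1, let the first case always reveal its output. Let the second case have $Q$-density $(v_j-b)/(1-b)$ for revealed outputs, with $\xi=0$, and $(1-v_j)/(1-b)$ for hidden ones. Then $\theta_{jk}$ is unchanged and the $\chi^2$ bound becomes $6B\rho^2$, so Lemma 1 holds for estimating $\theta$ with different constants.

The proofs of Theorem 3 and of the lower bound in (7) do not use $\int v\,dQ=1$. Hence, with a merely bounded regression function, the mean outcome cannot be estimated uniformly at the rate $n^{-1/2}$ for any such class of exponent $\gamma>2$.

## B Proof of Theorem 2

We need a standard estimate for least-squares density estimation. Given $k$ inputs drawn according to $v$, put $\ell(u)=\|u\|^2-\frac2k\sum_iu(x_i)$. If $u,u'\in\mathcal V$ and $\Delta=\|u-v\|\ge2\|u'-v\|$, then

$$\Pr\{\ell(u)\le\ell(u')\}\le\exp(-c_1k\Delta^2),\qquad c_1=1/(36B). \tag{14}$$

Indeed, $\ell(u)-\ell(u')$ has mean at least $3\Delta^2/4$. Its centered part is an average of independent variables bounded by $4B$, with variance at most $4B\|u-u'\|^2\le9B\Delta^2$. Bernstein's inequality gives (14).

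Define $\varepsilon=4B^2R_2(n,m)/c_0$ if $r=2$, and $\varepsilon=(2B^3R_\infty(n,m)/c_0)^{1/2}$ if $r=\infty$. By (9), $\varepsilon^2\gtrsim1/n$. It suffices to show that $\delta(CnN)\lesssim\varepsilon$. Below, balls are closed $L^2$ balls within $\mathcal V$, with centers in $\mathcal V$.

Let $\eta\ge\varepsilon$, and let $v_1,\dots,v_M$ be $\eta$-separated points in a ball of radius $2\eta$ around $v_0$. Take $h_j=(v_0-v_j)/(2\eta)$ if $r=2$, and $h_j=(v_0-v_j)/B$ if $r=\infty$. Since

$$\langle v_k-v_j,\ 1/v_j-1/v_k\rangle=\int\frac{(v_j-v_k)^2}{v_jv_k}\,dQ\ge\frac{\eta^2}{B^2}, \tag{15}$$

the pairwise hypotheses of Lemma 1 hold with $s=\eta/(2B^2)$ or $s=\eta^2/B^3$, respectively. In both cases $c_0s>R_r(n,m)$, so $\log M\le4C_0nN\eta^2$. Taking a maximal separated set, we obtain for all $\eta\ge\varepsilon$:

$$\text{each ball of radius }2\eta\text{ is covered by at most }\exp(4C_0nN\eta^2)\text{ balls of radius }\eta. \tag{16}$$

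By iteration, a ball of radius $2^l\varepsilon$ is covered by at most $\exp(2C_0nN4^l\varepsilon^2)$ balls of radius $\varepsilon$. Let $\mathcal N$ be a maximal $2\varepsilon$-separated subset of $\mathcal V$. Each ball of radius $\varepsilon$ contains at most one of its points, so $\mathcal N$ is finite.

Let $\widehat v$ minimize $\ell$ over $\mathcal N$, using $k=CnN$ inputs with $C=\lceil16C_0/c_1\rceil$. Some point of $\mathcal N$ is within $2\varepsilon$ of $v$. For $l\ge3$, a union bound and (14) give

$$\Pr\{2^{l-1}\varepsilon<\|\widehat v-v\|\le2^l\varepsilon\}\le\exp\{(2C_0nN-c_1k/4)4^l\varepsilon^2\}\le\exp(-c_1k4^l\varepsilon^2/8).$$

Summing over $l$ yields $\mathbb E\|\widehat v-v\|^2\lesssim\varepsilon^2+1/k\lesssim\varepsilon^2$, with constants depending only on $B$. This proves (4).

Finally, suppose that $R_2(n,0)=O(n^{-1/2})$. For each $\eta\in(0,B]$ we can choose $n\asymp\eta^{-2}$ such that $\varepsilon\le\eta$. Then (16) covers each ball of radius $2\eta$ by $\exp(O(\eta^{-2}))$ balls of radius $\eta$. The class lies in one ball of radius $B$. Repeated halving and summation of a geometric series give $H_2(\eta)=O(\eta^{-2})$. (Q.E.D.)

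## C Proof of Theorem 3

Cover $\mathcal V$ by at most $e^{H_2(\rho)}$ balls of $L^2$ radius $\rho$. One of them, with center $v_0$, contains points $v_1,\dots,v_M$ that are $\varepsilon$-separated in $L^1$, with $\log M\ge C_0nN\rho^2$.

Put $\tau=\rho^2/\varepsilon$, and let $h_j$ be $(v_0-v_j)/\tau$ clipped to $[-1,1]$. Since $(|u|-\tau)_+\le u^2/(4\tau)$ for real $u$,

$$\|\tau h_j-(v_0-v_j)\|_1\le\varepsilon/4.$$

Hence $\tau\|h_j-h_k\|_1\ge\varepsilon/2$ for $j\ne k$. Clipping is nondecreasing and 1-Lipschitz, so $(h_j-h_k)(v_k-v_j)\ge\tau(h_j-h_k)^2$ pointwise. Therefore

$$\langle h_j-h_k,\ 1/v_j-1/v_k\rangle\ge\frac{\tau\|h_j-h_k\|^2}{B^2}\ge\frac{\varepsilon^3}{4B^2\rho^2},$$

and Lemma 1 applies. (Q.E.D.)

## D Proof of Theorem 4

Let $E$ denote the expression in braces in (6). By Section 2, it suffices to show that $\mathbb E(\widehat\theta-\theta)^2\lesssim E^2$.

*The chained estimates.* At level $l\ge1$, the variable $y(1/u-1/\pi(u))$ has second moment at most $\tau_l^2=4(1+\sigma^2)B^5\varepsilon_l^2$. The same bound holds for $y/u_0$ at level zero.

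Suppose that $k_l\le n_1$, and let $t\ge2e$. A block mean has error greater than $t\tau_l\sqrt{2k_l/n_1}$ with probability at most $t^{-2}$. The median has such an error only if at least half the blocks do, which has probability at most $(2/t)^{k_l}$. There are at most $e^{k_l}$ increments at this level, so the probability that any of them has such an error is at most $(2e/t)^{k_l}\le(2e/t)^4$.

Integrating this tail shows that the largest error at level $l$ has root mean square $\lesssim\tau_l\sqrt{k_l/n}$. If $k_l>n_1$, the zero estimate has error at most $\tau_l$, so the same bound holds. Thus $\Gamma=\max_{u\in\mathcal N_L}|\widehat T(u)-T(u)|$ satisfies $(\mathbb E\Gamma^2)^{1/2}\lesssim E$.

*The density estimate.* By (14), for $t\ge2\varepsilon_{l_*}$,

$$\Pr(\|\widehat v-v\|\ge t)\le\exp\{H_2(\varepsilon_{l_*})-c_1n_1t^2\}.$$

The definition of $l_*$ then gives $(\mathbb E\|\widehat v-v\|^4)^{1/2}\lesssim\varepsilon_{l_*}^2$. If $l_*=L$, this is $\lesssim\varepsilon_L$. Otherwise $l=l_*+1$ satisfies $\varepsilon_l^2<\varepsilon_l\sqrt{(1+H_2(\varepsilon_l))/n}$. In both cases $(\mathbb E\|\widehat v-v\|^4)^{1/2}\lesssim E$.

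*The bias.* For $u\in\mathcal V$,

$$T(u)-T(\widehat v)-G(u,f)=\int\frac{(v-u)(\widehat v-u)}{u\widehat v}\,f\,dQ.$$

The absolute value of this expression is at most

$$B^2\|v-u\|\,\|\widehat v-u\|\le B^2\|v-\widehat v\|^2+2B^2\|u-\widehat v\|^2.$$

Hence

$$\Psi(\widehat g)\le\Psi(f)+1/n\le2\Gamma+B^2\|v-\widehat v\|^2+1/n.$$

Given the first $n_1$ examples, the bias of (5) is $G(v,\widehat g)-T(v)+T(\widehat v)$. Choose $u\in\mathcal N_L$ with $\|u-v\|\le\varepsilon_L$. Then $|G(v,\widehat g)-G(u,\widehat g)|$ and $|T(v)-T(u)|$ are both at most $B\varepsilon_L$. The absolute conditional bias is therefore at most

$$2B\varepsilon_L+2\Gamma+\Psi(\widehat g)+2B^2\|u-\widehat v\|^2\ \lesssim\ \varepsilon_L+\Gamma+\|v-\widehat v\|^2+1/n.$$

Its root mean square is $\lesssim E$. The conditional variance is $\lesssim1/n\le E^2$. (Q.E.D.)

## E Proof of Corollary 5

(a) If all entropies are finite, let $n\to\infty$ and then $L\to\infty$ in (6). If $H_2(\eta)=\infty$, apply Lemma 1 to arbitrarily large $\eta$-separated sets, with $\rho=B$ and $h_j=(v_0-v_j)/B$. By (15), $R_\infty(n,m)\ge c_0\eta^2/B^3$.

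(b) Choose $\Lambda\ge1$ with $a'\Lambda^{-\gamma}\le a/2$, and put $\rho=\Lambda\varepsilon$. For small $\varepsilon$,

$$H_1(\varepsilon)-H_2(\rho)\ge a\varepsilon^{-\gamma}/2.$$

Theorem 3 therefore applies with $\varepsilon$ equal to a small constant times $(nN)^{-1/(2+\gamma)}$. Together with (9), this gives the lower bound. For the upper bound, take $\varepsilon_L\asymp n^{-1/\max(2,\gamma)}$ in (6). (Q.E.D.)

## F Proof of Theorem 6

All elements with $2^{-k}\le\varepsilon/2$ are within $\varepsilon$ of one another, and the number of other elements is $\exp(O(\varepsilon^{-\gamma}))$. Thus $H_2(\varepsilon)\lesssim\varepsilon^{-\gamma}$.

For the reverse bound, pair the cells of level $k$ and give the two cells in each pair opposite signs. For large $k$, the Varshamov–Gilbert bound provides $\exp(c2^{k\gamma})$ such functions with pairwise $L^1$ distances at least $2^{-k}/4$. Hence the exponent is $\gamma$, and the lower bound on $R_\infty$ follows from (7).

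For the upper bound, choose $k_*\ge1$ with $\varepsilon:=2^{-k_*}\asymp(nN)^{-1/(2+\gamma)}$. Let $\widehat v$ be the histogram estimate of $v$ on the cells of level $k_*$, computed from the first $n_1$ inputs and the $m$ unlabeled ones. These number at least $N/3$. The mean of $\widehat v$ is the cellwise average $\bar v$ of $v$, and $\mathbb E\|\widehat v\|^2\lesssim1+\varepsilon^{-\gamma}/N$.

Let $Y_1$ and $Y_0$ be the averages of $(2-\widehat v(x_i))y_i$ and $2-\widehat v(x_i)$ over the remaining examples. Their conditional variances given $\widehat v$ have expectation $\lesssim n^{-1}(1+\varepsilon^{-\gamma}/N)$. Their conditional means are averages of at least $N/3$ independent bounded variables. Both variances are therefore $\lesssim1/n+\varepsilon^2$.

If $v$ has level $k\le k_*$, then $\bar v=v$ and $(2-\bar v)v=1-4^{-k}$. Otherwise $|(2-\bar v)v-1|\le3\varepsilon$. In either case there is a constant $\lambda\in[3/4,1]$ with

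$$|\mathbb EY_1-\lambda\theta|\le3\varepsilon,\qquad|\mathbb EY_0-\lambda|\le3\varepsilon.$$

The estimator $Y_1/\max(Y_0,1/2)$ has error at most $2|Y_1-\lambda\theta|+2|Y_0-\lambda|$, whose root mean square is $\lesssim n^{-1/2}+\varepsilon$. (Q.E.D.)

## G Proof of Theorem 7

Deleting the terms beyond level $k$ changes a function by at most $2^{-k}$ and leaves $\exp(O(2^{k\gamma}))$ possibilities. The $M_k$ functions $1+2^{-k}\omega_{k,j}$ have pairwise $L^1$ distances $2^{-k}$. Hence the exponent is $\gamma$.

(a) For $\gamma<2$, use (9). Otherwise fix $k_0\ge2$ with $\sum_{k\ge k_0}\exp(-2^{k\gamma}/2)\le1/20$. Take a finite set $\mathcal K\subset\{k_0,k_0+1,\dots\}$ and numbers $b_k\ge0$ with

$$\sum_{k\in\mathcal K}b_k\le\tfrac12,\qquad n(4^{-k}+b_k^2)\le2^{k\gamma}/2\quad(k\in\mathcal K). \tag{17}$$

For each sign and each index vector $(j_k)$, consider the model in which $(x,\xi)$ has density

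$$1+\sum_{k\in\mathcal K}\omega_{k,j_k}(x)\,(2^{-k}\pm b_k\xi)$$

with respect to the product of $Q$ and the uniform law on $\{-1,1\}$. Its input density $v$ belongs to $\mathcal V_2$, and its parameter is $\pm\sum_kb_k\langle\omega_{k,j_k},1/v\rangle$. Averaging over one sign at a time and using $v\le3/2$ gives

$$\langle\omega_{k,j_k},1/v\rangle\le-\tfrac49\,2^{-k}.$$

The two signs thus give parameters on opposite sides of zero, of magnitude at least $\frac49\sum_kb_k2^{-k}$.

For a fixed sign, the densities with indices $(j_k)$ and $(j_k')$ have inner product $1+\sum_k\mathbf 1\{j_k=j_k'\}(4^{-k}+b_k^2)$. The uniform mixture of their $n$-fold products therefore has a $\chi^2$ divergence from the reference law that satisfies

$$1+\chi^2\le\prod_{k\in\mathcal K}\Big(1+M_k^{-1}e^{n(4^{-k}+b_k^2)}\Big)\le e^{1/20}.$$

The two mixtures are within total variation $\sqrt{e^{1/20}-1}<1/2$ of each other. By (8), $R_\infty(n,0)\gtrsim\sum_kb_k2^{-k}$.

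If $\gamma>2$, take the smallest $k\ge k_0$ with $2^{k\gamma}\ge n$, and put $\mathcal K=\{k\}$ and $b_k=1/2$. This gives $n^{-1/\gamma}$.

If $\gamma=2$ and $n$ is large, take all $k$ with $(4n)^{1/4}\le2^k\le n^{1/2}$, and put $b_k=2^k/(4\sqrt n)$. Then (17) holds, and the sum is of order $n^{-1/2}\log n$.

(b) Let $R$ be the worst-case root mean squared error, which we may assume finite. Take the smallest $k\ge2$ for which $\varepsilon=2^{-k}$ satisfies $\varepsilon^{-\gamma}\ge2N\varepsilon^2$. Then $\varepsilon\asymp N^{-1/(2+\gamma)}$. For $j\le M_k$, put

$$v_j=1+\varepsilon\omega_{k,j},\qquad f_j=(\omega_{k,j}-\varepsilon)/2.$$

We have $\int f_j\,dQ=-\varepsilon/2$ and $\int f_jv_j\,dQ=0$. Write $\mathbb E_j$ for expectation under $v_j$. Comparing the biases at $f_j$ and $-f_j$, and considering the variance due to the noise, gives

$$\Big|\mathbb E_j\sum_{i=1}^na_if_j(x_i)+\frac\varepsilon2\Big|\le R,\qquad\sigma^2\,\mathbb E_j\sum_{i=1}^na_i^2\le R^2. \tag{18}$$

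Now let $j$ be uniform, and let $\mu_i$ be the conditional mean of $f_j(x_i)$ given all inputs. Put $\Pi_j=\prod_{l\le N}v_j(x_l)$. Under $Q^N$, the variables $\Pi_jf_j(x_i)$ are independent across $j$, with mean zero and second moment at most $e^{N\varepsilon^2}$. Since $|\mu_i|\le1$,

$$\mathbb E\mu_i^2\le\mathbb E|\mu_i|=\mathbb E_{Q^N}\Big|\frac1{M_k}\sum_j\Pi_jf_j(x_i)\Big|\le\big(e^{N\varepsilon^2}/M_k\big)^{1/2}\le\exp(-\varepsilon^{-\gamma}/4).$$

The coefficients depend only on the inputs, so $\mathbb E\sum_ia_if_j(x_i)=\mathbb E\sum_ia_i\mu_i$. Averaging (18) over $j$ and applying the Cauchy–Schwarz inequality yields

$$\varepsilon/2\le R\,\big\{1+\sigma^{-1}\sqrt N\exp(-\varepsilon^{-\gamma}/8)\big\}.$$

The factor in braces is bounded by a constant depending only on $\gamma$ and $\sigma$. (Q.E.D.)

## References

[1] S. Balakrishnan, E. H. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

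[2] D. Bartl and S. Mendelson. Uniform mean estimation via generic chaining. Preprint, 2025.

[3] S. Ben-David and R. Urner. On the hardness of domain adaptation and the utility of unlabeled target samples. In *Algorithmic Learning Theory*, 2012.

[4] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 65:181–237, 1983.

[5] J. Bradic, V. Chernozhukov, W. K. Newey, and Y. Zhu. Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213, 2019.

[6] R. M. Dudley. *Uniform Central Limit Theorems.* Cambridge University Press, 1999.

[7] K. Hirano, G. W. Imbens, and G. Ridder. Efficient estimation of average treatment effects using the estimated propensity score. *Econometrica*, 71(4):1161–1189, 2003.

[8] D. A. Hirshberg and S. Wager. Augmented minimax linear estimation. *The Annals of Statistics*, 49(6):3206–3227, 2021.

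[9] J. Huang, A. J. Smola, A. Gretton, K. M. Borgwardt, and B. Schölkopf. Correcting sample selection bias by unlabeled data. In *Advances in Neural Information Processing Systems 19*, 2007.

[10] J. Jin and V. Syrgkanis. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264, 2024.

[11] M. P. Kim, C. Kern, S. Goldwasser, F. Kreuter, and O. Reingold. Universal adaptability: Target-independent inference that competes with propensity scoring. *Proceedings of the National Academy of Sciences*, 119(4), 2022.

[12] L. Le Cam. Convergence of estimates under dimensionality restrictions. *The Annals of Statistics*, 1(1):38–53, 1973.

[13] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4):385–403, 2008.

[14] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *ACM-SIAM Symposium on Discrete Algorithms*, 2012.

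[15] J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16:285–319, 1997.

[16] J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89:846–866, 1994.

[17] J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3:1305–1321, 2009.

[18] H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference*, 90(2):227–244, 2000.

[19] M. Sugiyama and K.-R. Müller. Input-dependent estimation of generalization error under covariate shift. *Statistics & Decisions*, 23(4):249–279, 2005.

[20] M. Sugiyama, T. Suzuki, S. Nakajima, H. Kashima, P. von Bünau, and M. Kawanabe. Direct importance estimation for covariate shift adaptation. *Annals of the Institute of Statistical Mathematics*, 60(4):699–746, 2008.

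[21] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[22] Y. Wang and R. D. Shah. Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. *The Annals of Statistics*, 52(5), 2024.

[23] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *The Annals of Statistics*, 27(5):1564–1599, 1999.

[24] Y. Zhang, T. Xie, and X. Zhang. Handling covariate shift by model averaging. arXiv:2608.14025, 2026.
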